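# On the Least Rank for Dynamical Isometry in Deep Feedforward Neural Networks at the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

The least rank at which a deep feedforward network can reproduce the edge-of-chaos correlation map and also have dynamical isometry is determined asymptotically, for standard Gaussian inputs in dimension $d$ and over all distributions of the weights. For non-affine activations with a bounded Lipschitz derivative, such as tanh, the threshold is $2d$. At rank at most $(2-\eta)d$, any sufficiently deep network that reproduces the correlation map with small relative error has Jacobian spectral variance bounded below by a constant depending only on $\eta$. Rank $2d$ suffices however large the depth, by an existence argument that uses dependent layers and a width growing with depth and accuracy; for ReLU and large $d$, rank $d$ already suffices. The lower bound follows from a dimension-free form of Hartman's cylinder theorem, proved here for maps that are isometric only on average and whose limiting Hermite spectrum has an exponential moment.

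## 1. Introduction

Two properties are commonly asked of a deep network at initialisation. Correlations between inputs should evolve as they do on the edge of chaos (Poole et al., 2016). The singular values of the input-output Jacobian should also concentrate, which is known as dynamical isometry (Pennington et al., 2017; 2018). Low-rank weight matrices save memory and computation, so one would like to know how far the rank can be lowered before one of these properties has to be given up.

Consider a network with input $x\in\mathbb R^d$, activation $\phi$ and preactivations
$$h^{(0)}=W^{(0)}x+b^{(0)},\qquad h^{(l)}=W^{(l)}\phi(h^{(l-1)})+b^{(l)},\quad 1\le l\le L. \tag{1}$$
Nait Saada & Tanner (2023) studied independent layers of width $N$ and rank $r=\gamma N$, with weight and bias variance parameters $\sigma_\alpha^2$ and $\sigma_b^2$; see also Nait Saada et al. (2024). At a fixed point $q^*>0$ of their length map, each layer transforms a correlation $c$ into
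$$\mathcal C(c)=\frac{\gamma}{q^*}\Big(\sigma_\alpha^2\,\mathbb E\big[\phi(\sqrt{q^*}z_1)\phi(\sqrt{q^*}z_2)\big]+\sigma_b^2\Big), \tag{2}$$
where $z_1,z_2$ are standard Gaussians with correlation $c$. Thus $\mathcal C(1)=1$, and the edge of chaos is the condition $\chi_\gamma:=\mathcal C'(1)=1$, which we assume throughout. We write $\mathcal C^L$ for the $L$-fold composition.

The rank can be removed from (2) by rescaling the variances, but it cannot be removed from the Jacobian. For both Gaussian and orthogonal low-rank weights, the formula of Nait Saada & Tanner (2023) gives a spectral variance of at least $L(\gamma^{-1}-1)$. Restricting the inputs to a random $d$-dimensional subspace multiplies this by $d/N$, which leaves $L(1-\gamma)d/r$. These initialisations therefore need $r\gg Ld$ when $\gamma$ is bounded away from one. We ask how much of this cost is unavoidable.

To compare all initialisations, both properties have to be expressed without reference to the weights. Call a random map $f:\mathbb R^d\to\mathbb R^N$ *admissible* if it lies almost surely in the Gaussian Sobolev space $W^{1,2}$ and its Jacobian $J$ satisfies $0<m_1:=\frac1d\mathbb E\|J\|_F^2<\infty$. Expectations are over $f$ and over standard Gaussian inputs independent of $f$. For inputs with $\mathbb E\,xy^T=cI$, define
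$$\sigma^2(f):=\frac1d\,\mathbb E\Big\|\frac{J^TJ}{m_1}-I_d\Big\|_F^2,\qquad \Delta_f(c):=\frac{\mathbb E\|f(x)-f(y)\|^2}{2d\,m_1}. \tag{3}$$
The first quantity is the variance of the normalised Jacobian spectrum. The second equals $1-\mathcal C^L(c)$ in the mean-field description of $h^{(L)}$, when $h^{(0)}$ has length $q^*$ and no bias. We say that $f$ *follows $\mathcal C^L$ to accuracy $\varepsilon$* if
$$\Big|\frac{\Delta_f(c)}{1-\mathcal C^L(c)}-1\Big|\le\varepsilon\qquad\text{for all }c\in[0,1).$$
Finally, $f$ has *rank at most $r$* if each realisation takes values in an affine subspace of dimension at most $r$. This holds for $h^{(l)}$ whenever $\operatorname{rank}W^{(l)}\le r$.

### 1.1. Main contributions

Call $\phi$ *smooth* if $\phi'$ is bounded, Lipschitz and nonconstant. Examples are tanh, erf, GELU and SiLU.

**Theorem 1.1.** *Let $\phi$ be smooth, and let $\mathcal C$ be its correlation map at a point of the edge of chaos with $q^*>0$.*

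*(i) For every $\eta>0$ there are $\varepsilon=\varepsilon(\eta)>0$ and $L_0=L_0(\eta,\mathcal C)$ with the following property. For all $d$ and all $L\ge L_0$, every admissible map of rank at most $(2-\eta)d$ that follows $\mathcal C^L$ to accuracy $\varepsilon$ has $\sigma^2(f)\ge\varepsilon$.*

*(ii) For every $\varepsilon>0$ there is $L_1=L_1(\varepsilon,\mathcal C)$ with the following property. For all $d$ and all $L\ge L_1$, there is a random network (1) with activation $\phi$ and all ranks at most $2d$ such that $\sigma^2(h^{(l)})\le\varepsilon$ for every $l\le L$, and $h^{(l)}$ follows $\mathcal C^l$ to accuracy $\varepsilon$ for $L_1\le l\le L$. Its widths are at most $Kd$, where $K$ depends on $\phi,\mathcal C,L,\varepsilon$ but not on $d$.*

The factor $L$ in the required rank can thus be avoided, while a factor of two cannot. Part (i) puts no condition on the widths, on the size of the weights or on their dependence. It applies at every deep layer where both properties are required, and it covers residual and trained networks as well.

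Earlier work on the tension between the two properties restricts the weights. For independent orthogonal layers, Pennington et al. (2017; 2018) and Murray et al. (2021) approach dynamical isometry by making the activation nearly linear on the range of the preactivations. Anil et al. (2019) show that a network with norm-constrained weights, monotone 1-Lipschitz activations and gradient norm exactly one is linear. Everett (2026) finds the width at which a block with independent weights has a Jacobian of full rank. We know of no earlier rank threshold that is derived from the correlation map alone.

Section 2 translates the correlation map into a statement about Hermite frequencies. Section 3 states the rigidity theorem behind part (i), describes the construction for part (ii), and treats ReLU. Section 4 lists limitations and open questions. The longer proofs are in Appendix A.

## 2. Correlation dynamics and Hermite frequencies

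### 2.1. The frequencies of a network

Expand the Jacobian of an admissible map in Hermite polynomials of the input, $J=\sum_{j\ge0}J^{[j]}$, and set
$$w_j(f):=\frac{\mathbb E\|J^{[j]}\|_F^2}{d\,m_1}.$$
These weights sum to one, and $w_0$ is the share carried by the linear part of $f$. The Hermite components of $f$ satisfy $\mathbb E\|J^{[j]}\|_F^2=(j+1)\mathbb E\|f^{[j+1]}\|^2$. Mehler's formula therefore gives
$$\Delta_f(c)=\sum_j w_j\frac{1-c^{j+1}}{j+1}=\int_c^1\sum_jw_ju^j\,du. \tag{4}$$
In particular, $\Delta_f(c)/(1-c)$ is nondecreasing on $[0,1)$ and at most one. For a scale $t\in(0,1]$, define the probability measure
$$\mu_{f,t}:=\sum_jw_j(f)\,\delta_{tj}.$$

### 2.2. The correlation map at large depth

For smooth $\phi$, the map $\mathcal C$ is a power series with nonnegative coefficients, and
$$\beta:=\tfrac12\mathcal C''(1)=\tfrac12\gamma\sigma_\alpha^2q^*\,\mathbb E\,\phi''(\sqrt{q^*}z)^2\in(0,\infty).$$
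Its iterates approach the family
$$\Delta_b(c):=\frac{1-c}{1+b(1-c)},\qquad b>0.$$

**Lemma 2.1.** *For smooth $\phi$, $(1-\mathcal C^L(c))/\Delta_{\beta L}(c)\to1$ as $L\to\infty$, uniformly in $c\in[0,1)$.*

This is the classical estimate for critical branching processes (Athreya & Ney, 1972, Section I.9). The link between such processes and deep kernels is developed by Liang & Tran-Bach (2022), and the rate $1/L$ appears in Hayou et al. (2019).

*Proof.* The function $g(c)=(1-\mathcal C(c))^{-1}-(1-c)^{-1}$ is continuous on $[0,1)$ and tends to $\beta$ at $1$. Strict convexity gives $\mathcal C(c)>c$ on $[0,1)$, so $\mathcal C^l(c)\ge\mathcal C^l(0)\to1$. Hence, uniformly in $c$,
$$\frac1{1-\mathcal C^L(c)}-\frac1{1-c}=\sum_{l<L}g(\mathcal C^l(c))=\beta L\,(1+o(1)).\qquad\square$$

**Lemma 2.2.** *Suppose that $b_n\to\infty$ and $\Delta_{f_n}/\Delta_{b_n}\to1$ uniformly on $[0,1)$. Then $\mu_{f_n,1/b_n}$ converges weakly to the probability measure $\lambda e^{-\lambda}d\lambda$ on $[0,\infty)$.*

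*Proof.* Put $t_n=1/b_n$. By (4), for every $s>0$,
$$\int_0^s\sum_jw_j(f_n)(1-t_nu)^j\,du=\frac{\Delta_{f_n}(1-t_ns)}{t_n}\longrightarrow\frac s{1+s}.$$
Moreover $(1-t_nu)^j-e^{-ut_nj}\to0$ uniformly in $j$ and $u\le s$. Every vague limit point therefore has Laplace transform $(1+u)^{-2}$. This identifies it as $\lambda e^{-\lambda}d\lambda$, which has mass one, so the convergence is weak. $\square$

## 3. Dynamical isometry

### 3.1. Review of the rigidity of isometric maps

A smooth map with $J^TJ=I_d$ everywhere is an isometric immersion of flat space. If its target is $\mathbb R^r$, then at each point it is uncurved in at least $2d-r$ directions (Chern & Kuiper, 1952). If it is defined on all of $\mathbb R^d$, these directions can be chosen to be the same everywhere, and the map is linear along them. This is Hartman's (1965) cylinder theorem. Venkataramani et al. (2000) found the same threshold $2d$ for confining a smooth sheet to a small ball, and Jerrard & Pakzad (2017) extended the local theory to Sobolev immersions.

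These results need exact isometry in a fixed dimension. The stability estimate of Friesecke et al. (2002) concerns nearness to rotations when $r=d$, with a constant that depends on $d$. Dynamical isometry gives much less to work with. The error is small only on average over inputs and singular values, the dimension is unbounded, and no second derivative of the network is controlled.

### 3.2. A dimension-free cylinder theorem

**Theorem 3.1.** *Let $f_n$ be admissible maps on $\mathbb R^{d_n}$ of rank at most $r_n$, with $\sigma^2(f_n)\to0$. Suppose that for some $t_n\in(0,1]$ the measures $\mu_{f_n,t_n}$ converge weakly to a probability measure $\mu$, and that $\int e^{\kappa\lambda}d\mu(\lambda)<\infty$ for some $\kappa>0$. Then*
$$\liminf_{n\to\infty}\frac{r_n}{d_n}\ \ge\ 2-\mu(\{0\}).$$

The proof, in Appendices A.1–A.6, has three steps. In a limiting algebra of matrices, the directions of zero curvature make up a fraction at least $2-\lim r_n/d_n$ of the input space. If these directions varied with the input, the $k$-th derivative of the curvature along them would grow like $k!$, as it does near the tip of a cone. The exponential moment allows only $\sqrt{k!}$, up to exponential factors, so the directions are constant and belong to the part of the map with frequency zero.

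Some condition on the tail of $\mu$ is needed. The coordinatewise absolute value has $r=d$, $\sigma^2=0$ and $w_0=0$.

### 3.3. Ranks below twice the input dimension

*Proof of Theorem 1.1(i).* We claim that for each $\eta>0$ there are $\varepsilon'\in(0,1)$ and $b_0$ such that $\sigma^2(f)\ge\varepsilon'$ whenever $f$ has rank at most $(2-\eta)d$ and $\sup_c|\Delta_f/\Delta_b-1|\le\varepsilon'$ for some $b\ge b_0$.

Otherwise there is a sequence satisfying the hypotheses of Lemma 2.2, with $\sigma^2(f_n)\to0$ and $r_n\le(2-\eta)d_n$. The limit $\lambda e^{-\lambda}d\lambda$ has an exponential moment and no atom at zero. This contradicts Theorem 3.1.

Now take $\varepsilon=\varepsilon'/3$. Choose $L_0\ge b_0/\beta$ so that the ratio in Lemma 2.1 is within $\varepsilon'/3$ of one for all $L\ge L_0$, and apply the claim with $b=\beta L$. $\square$

Analytic correlation maps also give a bound at every fixed depth.

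**Corollary 3.2.** *Let $F$ be a power series with nonnegative coefficients, radius of convergence greater than one, and $F(1)=F'(1)=1$. If admissible maps $f_n$ of rank at most $r_n$ satisfy $\sigma^2(f_n)\to0$ and $\Delta_{f_n}\to1-F$ pointwise on $[0,1)$, then $\liminf r_n/d_n\ge2-F'(0)$.*

*Proof.* By (4), every pointwise limit of the weights $w_j(f_n)$ is the coefficient sequence of $F'$. These coefficients sum to one and decay exponentially. Apply Theorem 3.1 with $t_n=1$. $\square$

For erf, $\mathcal C$ is an affine function of $\arcsin(2q^*c/(1+2q^*))$, so the corollary applies to $F=\mathcal C^L$ for every $L$. When $r_n/d_n\to1$, it forces $F(c)=c$. Within this analytic class, no choice of weights avoids a linear limit if the rank is to match the input dimension.

### 3.4. Rank equal to twice the input dimension

For $\omega>0$, the circle $g_\omega(x)=\omega^{-1}(\cos\omega x,\sin\omega x)$ has unit speed, and
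$$\Delta_{g_\omega}(c)=\omega^{-2}\big(1-e^{-\omega^2(1-c)}\big).$$
Apply such a circle to each coordinate, with $\omega^2=b\lambda$ and $\lambda$ drawn from $\lambda e^{-\lambda}d\lambda$. The resulting map has rank $2d$, has $\sigma^2=0$, and satisfies
$$\Delta(c)=\frac1b\int_0^\infty\big(1-e^{-\lambda b(1-c)}\big)e^{-\lambda}d\lambda=\Delta_b(c). \tag{5}$$
Appendix A.7 approximates these maps, for $b=\beta,2\beta,\dots,L\beta$, by the successive layers of one network with activation $\phi$. This proves Theorem 1.1(ii).

The same maps show that Theorem 3.1 is sharp for every $\mu$ it covers. By (4), the weights of $g_\omega$ are Poisson with mean $\omega^2$. Choose $\lambda_1,\lambda_2,\dots$ whose empirical measures tend to $\mu$ and whose fraction of zeros tends to $\mu(\{0\})$. On $\mathbb R^n$, leave coordinate $i$ unchanged if $\lambda_i=0$, and otherwise apply the circle with $\omega^2=n\lambda_i$. With $t_n=1/n$ the frequencies converge to $\mu$, and the rank divided by $n$ tends to $2-\mu(\{0\})$.

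### 3.5. The ReLU activation

For ReLU on the edge of chaos, $\mathcal C(c)=\frac12(c+\mathbb E|z_1z_2|)$. This map has $\mathcal C''(1)=\infty$, and the obstruction disappears.

**Proposition 3.3.** *For all $d$ and $L$ there is a random ReLU network of width $2d$ and ranks $d$ with $\sigma^2(h^{(l)})=0$ for all $l\le L$. For fixed $L$ and $\varepsilon$ and all sufficiently large $d$, each $h^{(l)}$ follows $\mathcal C^l$ to accuracy $\varepsilon$.*

The proof is in Appendix A.8. The construction combines known devices and is included for comparison. It uses the paired neurons of Balduzzi et al. (2017) and Burkholz & Dubatovka (2019) to implement, up to rotations, the norm-preserving activation of Chernodub & Nowicki (2016). Its rank is asymptotically optimal, because the zero eigenvalues of $J^TJ$ alone give
$$\sigma^2(f)\ge1-r/d. \tag{6}$$

*Table 1. Rank needed to combine the edge-of-chaos correlation map with dynamical isometry.*

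| Weights | Activation | Rank |
|---|---|---|
| Independent Gaussian or orthogonal, $\gamma<1$ fixed | any | $r\gg Ld$ |
| Arbitrary, large $L$ | smooth | threshold $2d$ |
| Arbitrary, large $d$ | ReLU | threshold $d$ |

## 4. Summary and further work

For Gaussian inputs and smooth activations, the deep edge-of-chaos correlation map is compatible with dynamical isometry at rank $2d$, and at no smaller fixed multiple of $d$. The obstruction comes from the geometry of the function computed, so no initialisation scheme removes it. The much larger rank needed by the standard low-rank ensembles is a property of those ensembles.

Three limitations remain. The constant $\varepsilon(\eta)$ is obtained by contradiction and is not explicit. The network in Theorem 1.1(ii) comes from universal approximation, with no useful bound on $K$ or on the weights, and we make no claim about its training. We also do not know how far the exponential moment in Theorem 3.1 can be weakened. A practical initialisation near rank $2d$, and versions for non-Gaussian data and convolutional layers, are natural next steps.

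## A. Supplementary Material

### A.1. Preliminary lemma

Let $\mathcal M$ be a von Neumann algebra with a finite faithful normal trace $\tau$, and let $\mathcal U$ be the set of closed densely defined operators affiliated with it. We use three standard facts (Murray & von Neumann, 1936; Nelson, 1974).

- Under convergence in measure, $\mathcal U$ is a complete Hausdorff topological $*$-algebra, into which $L^1(\mathcal M)$ and $L^2(\mathcal M)$ embed continuously. On bounded subsets of $\mathcal M$, convergence in measure is $L^2$ convergence. Trace-preserving automorphisms extend continuously to $\mathcal U$.
- Each $X\in\mathcal U$ has a pseudo-inverse $X^+\in\mathcal U$. The operators $X^+X$ and $XX^+$ are the projections onto $(\ker X)^\perp$ and onto the closure of the range of $X$. They have equal trace.
- Given finitely many $X_i$ affiliated with a von Neumann subalgebra, that subalgebra contains projections $\pi\uparrow1$ such that all $\pi X_i$ and $X_i\pi$ are bounded. We call multiplication by such a projection *cutting*.

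A *flow* is a one-parameter group $\theta_s$ of trace-preserving automorphisms, with no continuity assumed. Put $DX=\lim_{s\to0}(\theta_sX-X)/s$ when this limit exists in measure. The differentiable elements form a $*$-algebra on which $D$ obeys the Leibniz rule. Given a family of flows, an element is *smooth* if all its iterated derivatives exist.

**Lemma A.1.** *If $X$ is differentiable along a flow, so is $X^+$. If $X$ is smooth for a family of flows, so is $X^+$.*

*Proof.* The elements $Y\in\mathcal M$ with $\|\theta_sY-Y\|_2\to0$ form a von Neumann subalgebra $\mathcal N$. By cutting, $\theta_sY\to Y$ in measure for every $Y$ affiliated with $\mathcal N$.

Let $Z=(1+X^*X)^{-1}$. Then
$$\theta_sZ-Z=\theta_s(Z)\big(X^*X-\theta_s(X^*X)\big)Z\to0$$
in measure. Hence the bounded operators $Z$ and $XZ$ lie in $\mathcal N$. It follows that $X$ and $X^+$ are affiliated with $\mathcal N$, so $\theta_s(X^+)\to X^+$.

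Now put $Y=\theta_sX$ in the algebraic identity (Wedin, 1973)
$$\begin{aligned}Y^+-X^+={}&-Y^+(Y-X)X^++Y^+Y^{+*}(Y-X)^*(1-XX^+)\\&+(1-Y^+Y)(Y-X)^*X^{+*}X^+.\end{aligned}$$
Dividing by $s$ shows that $D(X^+)$ exists and is a polynomial in $X$, $X^+$, $DX$ and their adjoints. The second statement follows by induction. $\square$

### A.2. The limiting Jacobian

We now begin the proof of Theorem 3.1. Pass to a subsequence along which $r_n/d_n$ tends to its lower limit $\rho$, which we may assume is finite. By (6), $\rho\ge1$, so we may replace $r_n$ by $\max(r_n,d_n)$.

After scaling $f_n$ and composing it with a measurably chosen isometry of its affine range, we may assume that $m_1=1$ and $f_n:\mathbb R^{d_n}\to\mathbb R^{r_n}$. Identify $\mathbb R^{d_n}$ with the first coordinates of $\mathbb R^{r_n}$, let $e_n$ be the projection onto it, and pad Jacobians with zero columns to make them square.

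Let $G_0,G_1,\dots$ be independent standard Gaussian vectors in $\mathbb R^{d_n}$, independent of $f_n$. The vector $G_0$ is the input, and the others will be directions of differentiation. The letters $a,b,c$ now denote distinct positive indices.

Consider the bounded complex $r_n\times r_n$ matrix functions of $(f_n,G_0,G_1,\dots)$, with trace $\frac1{d_n}\mathbb E\operatorname{Tr}$. Let $(\mathcal M,\tau)$ be their tracial ultraproduct along a nonprincipal ultrafilter. Its elements are the sequences bounded in operator norm, modulo those whose $L^2$ norm tends to zero. With $e=(e_n)$ we have $\tau(e)=1$ and $\tau(1)=\rho$. The space $L^2(\mathcal M)$ is a closed subspace of the ultraproduct $\mathcal H$ of the corresponding Hilbert spaces.

For a set $I$ of positive indices, let $\mathcal M_I$ be the subalgebra represented by functions of $f_n$, $G_0$ and $(G_a)_{a\in I}$. An operator *does not involve $a$* if it is affiliated with some $\mathcal M_I$ with $a\notin I$. Integration over $G_a$ defines a trace-preserving conditional expectation $\mathbb E_a$.

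Let $\hat J_n$ be $\nabla f_n(G_0)$ with its singular values clipped at one. The squared $L^2$ norms of $\hat J_n-\nabla f_n(G_0)$ and of $\hat J_n^*\hat J_n-e_n$ are both at most $\sigma^2(f_n)$. The Jacobians therefore define an element $J\in\mathcal M_\emptyset$ with
$$J^*J=e.$$

Any invertible measure-preserving change of the Gaussian vectors induces an automorphism of $\mathcal M$ and a unitary of $\mathcal H$. In particular, permutations of $G_1,G_2,\dots$ act by relabelling indices. Let $\theta^a_s$ be the flow that rotates the pair $(G_0,G_a)$ through the angle $s\sqrt{t_n}$, and let $D_a$ be its derivative. At finite $n$,
$$D_a=\sqrt{t_n}\,(G_a\cdot\nabla_{G_0}-G_0\cdot\nabla_{G_a}).$$
For a finite set $I$, write $X_I$ for the result of applying the $D_a$, $a\in I$, to $X$ in increasing order of $a$. Put $M_k=\int\lambda^kd\mu$. The exponential moment gives a constant $C$ with
$$M_k\le C^kk!\qquad(k\ge1). \tag{7}$$
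Let $f_n^{\le T}$ be the Hermite truncation of $f_n$ to degrees at most $1+T/t_n$. We always take $T$ outside the atoms of $\mu$.

**Lemma A.2.** *All iterated derivatives of $J$ exist in $L^2(\mathcal M)$, and those of order $k$ have squared norm at most $4^kk!\,M_k$. If $|I|=k$, then $J_I$ is the limit in $\mathcal H$, as $T\to\infty$, of the elements represented by the matrices*
$$v\longmapsto t_n^{k/2}\,\nabla^{k+1}f_n^{\le T}(G_0)\big[(G_a)_{a\in I},\,v\big], \tag{8}$$
*and $\|J_I\|_2^2\le M_k$.*

*Proof.* In terms of the Gaussian creation and annihilation operators, $D_a=\sqrt{t_n}(\mathsf a_a^\dagger\cdot\mathsf a_0-\mathsf a_0^\dagger\cdot\mathsf a_a)$. This preserves the total Hermite degree $j$, and raises the degree in $(G_1,G_2,\dots)$ by at most one. When the latter degree is at most $i$, each of the two terms in parentheses has norm at most $\sqrt{j(i+1)}$.

A word of $k$ derivatives therefore multiplies the norm of a degree-$j$ function of $G_0$ by at most $2^k\sqrt{k!}\,(t_nj)^{k/2}$. Different values of $j$ remain orthogonal.

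For fixed $T$ these bounds are uniform in $n$. By Taylor's formula, the element $J^{\le T}=(\nabla f_n^{\le T}(G_0))_n$ of $\mathcal H$ has derivatives of all orders, which can be computed at finite $n$. By the weak convergence of $\mu_{f_n,t_n}$, a derivative of order $k$ of $J^{\le T'}-J^{\le T}$ has squared norm at most $4^kk!\int_{(T,T']}\lambda^kd\mu$. Also $\|J-J^{\le T}\|_2^2=\mu((T,\infty))\to0$.

We can thus let $T\to\infty$ in $\theta_sY-Y=\int_0^s\theta_u(DY)\,du$, one derivative at a time. The resulting derivatives of $J$ lie in $L^2(\mathcal M)$ because their difference quotients do.

For distinct indices the terms $G_0\cdot\nabla_{G_a}$ contribute nothing, which gives (8). The squared norm of (8) is $\sum_{t_nj\le T}w_j\,t_n^k\,j(j-1)\cdots(j-k+1)$, whose limit is at most $M_k$. $\square$

By (8), the order of the indices in $J_I$ does not matter.

### A.3. Directions of zero curvature

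The next lemma is a form of the Chern–Kuiper inequality. Its proof adapts Moore's (1977) argument for flat bilinear forms. Kernels and derivatives in finite von Neumann algebras are combined in a related way by Mai et al. (2017).

**Lemma A.3.** *We have $J^*J_a=0$ and*
$$J_a^*J_b=J_b^*J_a. \tag{9}$$
*The projection $\Pi:=e-J_a^+J_a$ is the same for all $a$. It is smooth, lies in $\mathcal M_\emptyset$, and satisfies*
$$J_a\Pi=0,\qquad\tau(\Pi)\ge2-\rho. \tag{10}$$

*Proof.* Let $B(u,v,w)$ be a trilinear form that is symmetric in $v,w$, and put $S(u,v,w)=B(u,v,w)+B(v,u,w)$. Then
$$2B(u,v,w)=S(u,v,w)+S(u,w,v)-S(v,w,u),$$
so $\|B\|_F\le\frac32\|S\|_F$. Apply this to $B=\sqrt{t_n}\langle\hat J_nu,\nabla^2f_n^{\le T}(G_0)[v,w]\rangle$. Substituting $w=G_a$ preserves expected squared Frobenius norms. Taking the limit in $n$ and then in $T$ gives
$$\|J^*J_a\|_2\le\tfrac32\|J^*J_a+J_a^*J\|_2=\tfrac32\|D_ae\|_2=0.$$
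Differentiating $J^*J_a=0$ gives $J_b^*J_a=-J^*J_{ab}$. The right side is symmetric in $a,b$, which proves (9).

Let $P=e-J_b^+J_b$. This is a projection because $J_b=J_be$. The flow that rotates $(G_a,G_b)$ through the angle $s$ sends $J_b$ to $J_b\cos s+J_a\sin s$. By Lemma A.1, $P$ has a derivative $P'$ along this flow. Differentiating $J_bP=0$ gives $J_aP=-J_bP'$. By (9),
$$(J_aP)^*J_aP=-P'^*J_b^*J_aP=-P'^*J_a^*J_bP=0.$$
Thus $P\le e-J_a^+J_a$, and by symmetry the two projections are equal.

The common projection $\Pi$ is smooth by Lemma A.1. It lies in both $\mathcal M_{\{1\}}$ and $\mathcal M_{\{2\}}$, so $\Pi=\mathbb E_1\Pi\in\mathcal M_\emptyset$. Finally, $J^*J_a=0$ gives
$$1-\tau(\Pi)=\tau(J_aJ_a^+)\le\tau(1-JJ^*)=\rho-1.\qquad\square$$

It remains to prove that $\tau(\Pi)\le\mu(\{0\})$. We will use the following consequence of the definition of $\Pi$:
$$Y=eY\ \text{ and }\ J_bY=0\quad\Longrightarrow\quad Y=\Pi Y. \tag{11}$$

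### A.4. Derivatives along the directions of zero curvature

The element $J_a$ is fixed by entrywise complex conjugation, and hence so is $\Pi$. We may therefore represent $\Pi$ by real orthogonal projections $\Pi_n$ on $\mathbb R^{d_n}$ that depend only on $(f_n,G_0)$.

The reflection $G_a\mapsto(2\Pi_n-I)G_a$ preserves the joint law, so it induces an automorphism $\alpha_a$. To *bar* the index $a$ is to apply $\frac12(\mathrm{id}+\alpha_a)$. In (8), this replaces $G_a$ by $\Pi_nG_a$.

These operations commute with one another and with adjoints, and they are contractions on $L^2$. A factor that does not involve $a$ passes through the bar on $a$. Bars are always applied after all differentiations. For example, $J_{b\bar I}$ is $J_{\{b\}\cup I}$ with every index of $I$ barred. Indices appearing together in a subscript are always distinct.

**Lemma A.4 (exchange).** *Let $Z_1,\dots,Z_m$ be lists of barred or unbarred indices that do not contain $c$. Let $Y_1,\dots,Y_m\in\mathcal U$ not involve $c$. Then*
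$$\sum_iY_iJ_{Z_ic}\,\Pi=0\quad\Longleftrightarrow\quad\sum_iY_iJ_{Z_i\bar c}=0.$$

*Proof.* By cutting on the left, we may assume that the $Y_i$ are bounded. Choose bounded representatives that do not depend on $G_c$.

For fixed $n$ and $T$, formula (8) represents the two sums by the matrices $v\mapsto B(G_c,\Pi_nv)$ and $v\mapsto B(\Pi_nG_c,v)$. Here $B$ is the same symmetric vector-valued bilinear form in both, and it does not depend on $G_c$. Both matrices have expected squared Frobenius norm $\mathbb E\|B(\cdot,\Pi_n\cdot)\|_F^2$. Taking limits shows that the two sums have equal $L^2$ norms. $\square$

Below we repeatedly differentiate a product along distinct indices, bar some of them, and multiply by $\Pi$ on the right. In each Leibniz term every index occurs in exactly one factor, so bars can be applied factor by factor.

**Lemma A.5.** *For every nonempty finite set $I$ and every $b\notin I$,*
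$$J_{\bar I}=0,\qquad J_{b\bar I}\,\Pi=0,\qquad\Pi_{\bar I}\,\Pi=0.$$

*Proof.* The middle identity holds for $I=\emptyset$ by (10). We use induction on $|I|$. Choose $a\in I$ and put $I'=I\setminus\{a\}$. We know that $J_{a\overline{I'}}\,\Pi=0$, and exchanging $a$ gives $J_{\bar I}=0$.

Differentiate $J_a\Pi=0$ along $I'\cup\{b\}$, bar $I$, and multiply by $\Pi$:
$$\sum_{K\subseteq I'}\Big(J_{b\overline{I\setminus K}}\,\Pi_{\bar K}\Pi+J_{\overline{I\setminus K}}\,\Pi_{b\bar K}\Pi\Big)=0.$$
The second terms vanish because $I\setminus K$ is nonempty. The first terms vanish for $K\ne\emptyset$, by induction. This leaves $J_{b\bar I}\Pi=0$.

Treating $J_b\Pi=0$ in the same way along $I$ now leaves only $J_b\Pi_{\bar I}\Pi=0$. By (11), $\Pi_{\bar I}\Pi=\Pi\,\Pi_{\bar I}\Pi$. Treating $\Pi=\Pi^2$ in the same way gives $\Pi_{\bar I}\Pi=\Pi_{\bar I}\Pi+\Pi\,\Pi_{\bar I}\Pi$. Together these give $\Pi_{\bar I}\Pi=0$. $\square$

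Put $S_{c,K}:=\Pi_{c\bar K}\Pi$. For $b,c\notin I$, differentiate $J_b\Pi=0$ along $I\cup\{c\}$, bar $I$, and multiply by $\Pi$. Lemma A.5 reduces the result to
$$J_{bc\bar I}\,\Pi=-\sum_{K\subseteq I}J_{b\overline{I\setminus K}}\,S_{c,K}. \tag{12}$$
For $a\in I$, we can instead differentiate $J_a\Pi=0$ along $(I\setminus\{a\})\cup\{b,c\}$. The same steps give
$$J_{bc\bar I}\,\Pi=-\sum_{K\subseteq I\setminus\{a\}}\Big(J_{b\overline{I\setminus K}}\,S_{c,K}+J_{c\overline{I\setminus K}}\,S_{b,K}\Big). \tag{13}$$

### A.5. Curvature recursion formula

The next lemma takes the place of the Riccati equation along the rulings of a flat submanifold (Ferus, 1970).

**Lemma A.6.** *There are commuting self-adjoint operators $\Lambda_a$, affiliated with $\mathcal M_{\{a\}}$ and relabelled by permutations of the indices, such that*
$$J_{b\bar I}=|I|!\;\Lambda_I\,J_b,\qquad\text{where }\Lambda_I:=\prod_{a\in I}\Lambda_a. \tag{14}$$

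*Proof.* **Construction.** Let $Q=\mathbb E_c(J_cJ_c^*)\in L^1(\mathcal M_\emptyset)$, which is the same for all $c$. Let $p$ be its support projection. For bounded $Y$ not involving $b$,
$$\|YJ_b\|_2^2=\tau(YQY^*). \tag{15}$$
Hence $pJ_b=J_b$. By cutting, (15) also gives a cancellation rule: if $Y\in\mathcal U$ does not involve $b$ and $YJ_b=0$, then $Yp=0$.

The case $I=\emptyset$ of (12) reads $J_{ba}\Pi=-J_bS_{a,\emptyset}$. It implies $(1-p)J_{ba}\Pi=0$ and, by (9), $J_c^*J_{ba}\Pi=J_b^*J_{ca}\Pi$. Exchanging $a$ in both identities gives
$$pJ_{b\bar a}=J_{b\bar a},\qquad J_c^*J_{b\bar a}=J_b^*J_{c\bar a}.$$
Next differentiate (9) along $c$ and bar $a$. Since $J_{\bar a}=0$, this gives $J_{c\bar a}^*J_b=J_b^*J_{c\bar a}$. Consequently
$$J_c^*J_{b\bar a}=J_{c\bar a}^*J_b. \tag{16}$$

Multiply (16) by $J_c$ on the left. Cut $J_{b\bar a}$ and $J_b$ on the right by a projection not involving $c$, apply $\mathbb E_c$, and remove the cut. The result is
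$$QJ_{b\bar a}=V_aJ_b,\qquad V_a:=\mathbb E_c(J_cJ_{c\bar a}^*)\in L^1(\mathcal M_{\{a\}}).$$
Set $\Lambda_a=Q^+V_a\,p$. Then $\Lambda_a=p\Lambda_ap$ and $J_{b\bar a}=\Lambda_aJ_b$ for every $b\ne a$. The definition is compatible with relabelling.

**Self-adjointness.** By (16), $J_c^*(\Lambda_a-\Lambda_a^*)J_b=0$. Cancel $J_b$, take adjoints, and cancel $J_c$. This gives $\Lambda_a=\Lambda_a^*$.

**Commutation.** Equation (13) with $I=\{a\}$, followed by (12) with $I=\emptyset$, gives
$$J_{bc\bar a}\Pi=-\Lambda_a(J_bS_{c,\emptyset}+J_cS_{b,\emptyset})=2\Lambda_aJ_{bc}\Pi.$$
Exchanging $c$ gives $J_{b\bar a\bar c}=2\Lambda_a\Lambda_cJ_b$. The left side is symmetric in $a,c$, so cancellation gives $\Lambda_a\Lambda_c=\Lambda_c\Lambda_a$.

**Induction.** Suppose that (14) holds for sets of size at most $k$, where $k\ge1$. Write $H=J_{bc}\Pi$. For $|K|\le k-1$ we have $J_{b\bar K\bar c}=(|K|+1)!\,\Lambda_KJ_{b\bar c}$. Exchanging $c$ gives
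$$J_{bc\bar K}\Pi=(|K|+1)!\,\Lambda_KH.$$
Insert this and (14) into (12). Since $\sum_{K'\subseteq K}|K'|!\,|K\setminus K'|!=(|K|+1)!$, induction on $|K|$ gives
$$J_bS_{c,K}=-|K|!\,\Lambda_KH\qquad(|K|\le k-1).$$
The same holds with $b$ and $c$ interchanged. For $|I|=k$, equation (13) now gives
$$J_{bc\bar I}\Pi=2\sum_{j=0}^{k-1}\binom{k-1}{j}(k-j)!\,j!\;\Lambda_IH=(k+1)!\,\Lambda_IH.$$
Exchanging $c$ proves (14) for $I\cup\{c\}$. $\square$

### A.6. Proof of Theorem 3.1

**Step 1: $J_{b\bar a}=0$.** If $Q=0$, then $J_b=0$ and the claim follows from (14). Otherwise fix $\delta>0$, and let $\pi_a$ be the spectral projection of $|\Lambda_a|$ onto $(\delta,\infty)$. The $\Lambda_a$ commute in $\mathcal U$, so their resolvents commute, and hence so do the $\pi_a$.

Take $I=\{1,\dots,k\}$ and $b>k$. By (15), (14) and Lemma A.2,
$$\delta^{2k}\,\tau(\pi_1\cdots\pi_kQ)\le\|\Lambda_IJ_b\|_2^2=\frac{\|J_{b\bar I}\|_2^2}{(k!)^2}\le\frac{M_{k+1}}{(k!)^2}. \tag{17}$$
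Permutations of the indices fix $Q$. Under the state $\tau(\,\cdot\,Q)/\tau(Q)$, the $\pi_a$ are therefore an infinite exchangeable sequence of $\{0,1\}$-valued random variables. By de Finetti's theorem they are a mixture of i.i.d. sequences, and Jensen's inequality gives
$$\frac{\tau(\pi_1\cdots\pi_kQ)}{\tau(Q)}\ge\Big(\frac{\tau(\pi_1Q)}{\tau(Q)}\Big)^k.$$
By (7), the $k$-th root of the right side of (17) tends to zero. Hence $\tau(\pi_1Q)=0$, and (15) gives $\pi_aJ_b=0$. This holds for every $\delta>0$, so $J_{b\bar a}=\Lambda_aJ_b=0$.

**Step 2: $\Pi$ is invariant under $\theta^1$.** Exchanging $a$ in Step 1 gives $J_{ba}\Pi=0$. By (12) and (11), $\Pi_a\Pi=\Pi\,\Pi_a\Pi$. Differentiating $\Pi=\Pi^2$ gives $\Pi_a=\Pi_a\Pi+\Pi\,\Pi_a$, and hence $\Pi\,\Pi_a\Pi=0$. Thus $\Pi_a\Pi$ and its adjoint vanish, and $\Pi_a=0$.

A vanishing derivative in measure does not by itself imply invariance, so we use analyticity. Differentiating $J_2\Pi=0$ repeatedly now gives $(D_1^kJ_2)\Pi=0$ for all $k$. By Lemma A.2 and (7), the $k$-th derivative of the $L^2$-valued function $s\mapsto\theta^1_s(J_2)$ has norm at most $C_1^{k+1}(k+1)!$ for a constant $C_1$, uniformly in $s$. This function is therefore real analytic, and $\theta^1_s(J_2)\Pi=0$ for all $s$.

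Applying $\theta^1_{-s}$ and using (11) gives $\theta^1_{-s}\Pi\le\Pi$. These projections have the same trace, so they are equal.

**Step 3: the trace of $\Pi$.** By Step 2, the $L^2$ derivative of $\theta^1_s(J)\Pi$ is $\theta^1_s(J_1\Pi)=0$. Hence $J\Pi$ is also invariant under $\theta^1$.

Let $\mathcal P=\mathbb E_1\theta^1_1$, acting on $\mathcal M_\emptyset$. We have $\mathcal P(J\Pi)=J\Pi$, and $\mathcal P(X\Pi)=\mathcal P(X)\Pi$ for all $X$. Thus $J\Pi=(\mathcal P^kJ)\Pi$ for every $k$.

By Mehler's formula, at finite $n$ the operator $\mathcal P$ multiplies the Hermite component of degree $j$ by $\cos^j\sqrt{t_n}$. Since $\cos^2x\le e^{-x^2}$ on $[0,1]$,
$$\tau(\Pi)=\|J\Pi\|_2^2\le\|\mathcal P^kJ\|_2^2\le\lim_n\int e^{-k\lambda}d\mu_{f_n,t_n}=\int e^{-k\lambda}d\mu.$$
Letting $k\to\infty$ gives $\tau(\Pi)\le\mu(\{0\})$. With (10), this proves $\rho\ge2-\mu(\{0\})$. $\square$

### A.7. Construction for smooth activations

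We use Theorem 4 of Hornik (1991) in the following form. Let $\psi\in C^1(\mathbb R)$ be nonconstant, with $\psi$ and $\psi'$ bounded. Let $\nu$ be a finite measure on $\mathbb R^m$. Then any $C^1$ function that lies in $L^4(\nu)$ together with its gradient can be approximated, together with its gradient, in $L^4(\nu)$ by one-hidden-layer networks with activation $\psi$.

For smooth $\phi$, the function $\psi=\phi(\cdot+s)-\phi$ satisfies these hypotheses for some $s$. The conclusion therefore holds for networks with activation $\phi$. Below, $W^{1,4}$ refers to the standard Gaussian measure on $\mathbb R$.

**Lemma A.7.** *Given $\omega_1,\dots,\omega_L>0$, there are one-hidden-layer networks $F_1:\mathbb R\to\mathbb R^2$ and $F_2,\dots,F_L:\mathbb R^2\to\mathbb R^2$ with activation $\phi$ such that every $u_l=F_l\circ\cdots\circ F_1$ is as close as desired to $g_{\omega_l}$ in $W^{1,4}$.*

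*Proof.* Choose $\zeta\in C_c^\infty(\mathbb R)$ with $|\zeta'|\le1$ and $\zeta(x)=x$ on $[-R,R]$. Put $v_l(x)=e^{\delta\zeta(x)}g_{\omega_l}(\zeta(x))$. Taking $R$ large and then $\delta>0$ small makes every $v_l$ close to $g_{\omega_l}$ in $W^{1,4}$.

Each spiral $y\mapsto e^{\delta y}g_\omega(y)$ is a smooth embedding on compact intervals. Hence $v_l=\tilde F_l\circ v_{l-1}$ for some $\tilde F_l\in C_c^\infty(\mathbb R^2;\mathbb R^2)$.

We approximate $(v_1,\dots,v_l)$ by induction on $l$. Hornik's theorem handles $v_1$. Composition with $\tilde F_l$ is continuous on $W^{1,4}$, by dominated convergence. So $\tilde F_l\circ u_{l-1}$ is close to $v_l$ once $u_{l-1}$ is close enough to $v_{l-1}$.

Fix such a $u_{l-1}$. Let $\nu$ be the image under $u_{l-1}$ of the Gaussian measure weighted by $1+\|u_{l-1}'\|^4$. Choose $F_l$ to approximate $\tilde F_l$ and its gradient in $L^4(\nu)$. By the chain rule, $F_l\circ u_{l-1}$ is then close to $\tilde F_l\circ u_{l-1}$ in $W^{1,4}$. $\square$

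*Proof of Theorem 1.1(ii).* We may assume $\varepsilon<1$. Choose $L_1$ so that the ratio in Lemma 2.1 is within $\varepsilon/3$ of one at all depths $l\ge L_1$. It suffices to build a network with $\sigma^2(h^{(l)})\le\varepsilon$ for $l\le L$, and with $\Delta_{h^{(l)}}$ within relative error $\varepsilon/3$ of $\Delta_{\beta l}$ for $1\le l\le L$. Since $\Delta_{\beta l}(c)/(1-c)\ge(1+\beta L)^{-1}$, it is enough to approximate these quotients uniformly in $c$.

First replace the variable $\lambda$ in (5) by a positive variable with finitely many values that is close to it in $L^1$. The function $(1-e^{-u})/u$ is Lipschitz on $[0,\infty)$, so the quotients change by an arbitrarily small amount.

For each value of $\lambda$, apply Lemma A.7 with $\omega_l^2=\beta l\lambda$. Write $F_l(u)=A_l\,\phi(C_{l-1}u+\tilde b_{l-1})$, and set $u_0=x$, $C_L=I_2$ and $\tilde b_L=0$. Then $h^{(l)}=C_lu_l+\tilde b_l$ is a network (1) with scalar input. Its weight matrices are $C_0$ and $C_lA_l$, all of rank at most two.

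Choose one constant $\kappa$ larger than every $\|C_l\|^2$ that occurs. Append to each $C_l$ the rows of $(\kappa I-C_l^TC_l)^{1/2}$, as neurons with zero outgoing weights. Now $C_l^TC_l=\kappa I$, so $h^{(l)}$ is an isometric image of $\sqrt\kappa\,u_l$. Pad with zero rows so that the widths do not depend on $\lambda$.

Run $d$ such networks in parallel, one on each coordinate, with independent values of $\lambda$. The ranks are at most $2d$, the widths are at most $Kd$ with $K$ independent of $d$, and
$$\sigma^2(h^{(l)})=\frac{\mathbb E\|u_l'\|^4}{(\mathbb E\|u_l'\|^2)^2}-1,\qquad\Delta_{h^{(l)}}(c)=\frac{\mathbb E\|u_l(x)-u_l(y)\|^2}{2\,\mathbb E\|u_l'\|^2}.$$
The first expression tends to zero as $u_l\to g_{\omega_l}$ in $W^{1,4}$. For the second, (4) gives $\mathbb E\|v(x)-v(y)\|^2\le2(1-c)\,\mathbb E\|v'\|^2$ for $v=u_l-g_{\omega_l}$. By the triangle inequality, $\Delta_{h^{(l)}}(c)/(1-c)$ converges uniformly to the corresponding quotient for the circles. $\square$

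### A.8. Construction for ReLU

*Proof of Proposition 3.3.* Let $\Psi$ take the absolute value of the first $\lfloor d/2\rfloor$ coordinates and leave the others unchanged. For independent Haar orthogonal matrices $O_l$, set
$$u_0=x,\qquad h^{(l)}=\begin{pmatrix}O_lu_l\\-O_lu_l\end{pmatrix},\qquad u_{l+1}=\Psi(O_lu_l).$$
Since $|z|=\phi(z)+\phi(-z)$ and $z=\phi(z)-\phi(-z)$, the vector $u_{l+1}$ is a linear function of $\phi(h^{(l)})$. This is therefore a network (1) of width $2d$ and ranks $d$. Each $u_l$ is piecewise linear with orthogonal Jacobian, so $\sigma^2(h^{(l)})=0$.

Suppose that two vectors have squared norms $(1+o(1))d$ and inner product $(c+o(1))d$, in probability. After an independent Haar rotation they can be coupled, with error $o(\sqrt d)$ in probability, to standard Gaussian vectors with correlation $c$. The map $\Psi$ is 1-Lipschitz and preserves norms. By the law of large numbers, the normalised inner product of their images tends to $\frac12(c+\mathbb E|z_1z_2|)=\mathcal C(c)$.

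Since $\|u_l\|=\|x\|$, the normalised inner products are uniformly integrable. Induction on $l$ then gives $\Delta_{h^{(l)}}(c)\to1-\mathcal C^l(c)$ for each $c$ as $d\to\infty$.

After division by $1-c$, these functions are nondecreasing by (4) and extend to $c=1$ with value one. Their limit is continuous and positive on $[0,1]$. The convergence is therefore uniform, also in relative terms. $\square$
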